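\documentclass[11pt]{amsart}
\usepackage{amssymb,mathtools}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title[The optimal rate of partial minimization]{The optimal rate of partial minimization of strictly convex functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

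\begin{abstract}
Let $f$ be a strictly convex function with condition number $\kappa$, whose variables are split into $d$ blocks. Friedland showed that minimizing each time over the block with the largest gradient reduces the error by the factor $1-\frac1{(d-1)\kappa}$. We find the best constant that can replace $d-1$, as $\kappa\to\infty$, over all ways of choosing the blocks. It is an explicit rational number $\omega_d$, with $\omega_2=\frac14$, $\omega_3=\frac23$, $\omega_4=\frac76$ and $\omega_d=d-\frac43\sqrt{2d}+O(1)$. It is attained by a random choice which avoids the recently used blocks, and also by a deterministic rule. The matching lower bound is given by a function on which every order of the blocks is slow. For Friedland's own algorithm we lower the constant to $d-\sqrt{2d}+O(1)$, and we show that this algorithm is not optimal for any $d\ge3$. We apply the upper bounds to tensor scaling.
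\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}
Suppose that $f\in \mathrm C^2(\R^n)$ has a positive definite Hessian $H(f)$ at every point, and attains its minimum $t^\star$ at $\x^\star$. The sublevel sets $V(t)=\{\x: f(\x)\le t\}$ are then compact and convex. Let $[\alpha(t),\beta(t)]$ be the smallest interval that contains the eigenvalues of $H(f)$ on $V(t)$, and put $\kappa(t)=\beta(t)/\alpha(t)$.

Split the coordinates into $d\ge2$ blocks, indexed by $[d]=\{1,\ldots,d\}$. Write $\nabla_jf$ for the $j$-th block of the gradient. Let $T_j(\x)$ be the minimum point of $f$ among the points that agree with $\x$ outside the block $j$. A \emph{partial minimization algorithm} is an iteration $\x_{k+1}=T_{j_k}(\x_k)$, together with a rule for choosing $j_k$. We use the notation
\[
t_k=f(\x_k),\qquad \Delta_k=t_k-t^\star,\qquad \g_k=\nabla f(\x_k),\qquad \g_{k,j}=\nabla_jf(\x_k).
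\]
We always assume that $\nabla_1f(\x_0)=\0$, which costs one preliminary step. Bounds on $\Delta_k$ also bound the iterates, since $\|\x_k-\x^\star\|^2\le2\Delta_k/\alpha(t_k)$.

The \emph{greedy algorithm} chooses $j_k$ to maximize $\|\g_{k,j}\|$. Friedland \cite[Theorem 2.4]{Fri19} proved that it converges geometrically, and used this to analyze the scaling of tensors. In our normalization his estimate gives
\begin{equation}\label{eq:fri}
\Delta_k\le\Big(1-\frac1{(d-1)\kappa(t_0)}\Big)^k\Delta_0 .
\end{equation}
The purpose of this paper is to find the best constant that can stand in place of $d-1$, and an algorithm which attains it. Define the integer $r\ge1$ by $\binom{r+1}2<d\le\binom{r+2}2$, and set
\begin{equation}\label{eq:omega}
S=\frac{rd}{r+1}-\frac r2,\qquad
\omega_d=\frac{rd}{r+1}-r+\frac{r(r+1)(r+2)}{12d}.
\end{equation}
We keep the blocks in a list, with the most recently used one in front. The position $a\in\{0,\ldots,d-1\}$ of a block in this list is its \emph{rank}. Define probabilities on the ranks by
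\[
\pi_a=0\quad(a<r),\qquad \pi_r=1-\frac{d-1-r}S,\qquad \pi_a=\frac1S\quad(r<a<d).
\]

\medskip\noindent\qquad\textbf{Algorithm}
\begin{itemize}
\item[] Start from $\x_0$ and the list $(1,\ldots,d)$.
\item[] for $k:=0,1,2,\ldots$
\item[] \quad draw a rank $a$ with probability $\pi_a$, and let $j$ be the block of rank $a$
\item[] \quad set $\x_{k+1}=T_j(\x_k)$, and move $j$ to the front of the list
\item[] end
\end{itemize}
\medskip

This rule uses no information about $f$. We show that it satisfies
\begin{equation}\label{eq:main}
\E\Delta_k\le3\Big(1-\frac1{\omega_d\kappa+5r+2}\Big)^k\Delta_0,\qquad \kappa=\kappa(2t_0-t^\star).
\end{equation}
A preliminary run of the greedy algorithm lets us take $\kappa=\kappa(t_0)$, and changes only the factor $3$. Conversely, let $0<c<\omega_d$ and let $\kappa$ be large. For each $N$ we construct a function with condition number at most $\kappa$ on which
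\[
\Delta_k\ge e^{-k/(c\kappa)}\Delta_0\quad\text{for all } k\le N \text{ and \emph{all} choices of } j_0,j_1,\ldots.
\]
Thus $\omega_d$ is the optimal constant for every $d$. This is our main result. We also improve \eqref{eq:fri} for the greedy algorithm itself. For $d\ge3$ its constant is at most $d-m$, where $m$ is the largest integer with $\binom{m+1}2\le d$, and it is strictly greater than $\omega_d$. The constants compare as follows.
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{c|cccccc|c}
d&2&3&4&5&6&10&d\to\infty\\ \hline
d-1&1&2&3&4&5&9&d-1\\
d-m&1&1&2&3&3&6&d-\sqrt{2d}+O(1)\\
\omega_d&\frac14&\frac23&\frac76&\frac{26}{15}&\frac73&5&d-\frac43\sqrt{2d}+O(1)
\end{array}
\]
Optimality refers to the leading term as $\kappa\to\infty$ with $d$ fixed, and to bounds that are uniform in the dimension. The gain $(d-1)/\omega_d$ tends to $1$ as $d\to\infty$, and the lower bound shows that no larger gain is possible. In particular, the factor with $\sqrt{d-1}$ in place of $d-1$, which appears in the introduction of \cite{Fri19}, cannot hold for large $d$. We do not determine the exact constant of the greedy algorithm for $d\ge3$.

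The greedy choice is known as the Gauss--Southwell rule. It is analyzed in \cite{NSLFK15,NLS17}, independent random choice in \cite{Nes12}, and the case of two blocks in \cite{BT13,Bot19,TDGG19}. These papers use finer parameters, such as the Lipschitz constants of the single blocks. In terms of $d$ and $\kappa$ alone, the bounds they give for partial minimization have the constant $d$ or $d-1$. The value $\omega_2=\frac14$ is essentially known. De Klerk, Glineur and Taylor \cite{KGT17} proved the sharp factor $(\frac{\kappa-1}{\kappa+1})^2$ for steepest descent from two orthogonality relations, and alternating minimization satisfies both. Their method is the performance estimation of \cite{DT14,THG17}, which was applied to cyclic and random coordinate methods in \cite{TB19,AKZ22,KGHN25}. From this line of work we take the use of quadratic potentials and of convex interpolation. We know of no earlier determination of the optimal constant for any $d\ge3$. The accelerated method of \cite{TDGG19} has a rate depending on $\sqrt{d\kappa}$. It moves all the blocks in each iteration by a momentum term built from full gradients, so it is not a partial minimization algorithm.

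The paper is organized as follows. Section \ref{sec:greedy} treats the greedy algorithm. In Section \ref{sec:opt} we prove \eqref{eq:main}, and give a deterministic modification with the same constant $\omega_d$. Section \ref{sec:lower} contains the lower bounds. In Section \ref{sec:tensor} we apply the results to tensor scaling.

\section{The convergence of the greedy algorithm}\label{sec:greedy}
The proof of \eqref{eq:fri} bounds the decrease of $f$ by the gradient of the chosen block. We use instead the change of the whole gradient. The gradient of a block vanishes when this block is used, and it can grow again only at the price of a further decrease of $f$.

\begin{lemma}\label{lem:basic}
Assume that the eigenvalues of $H(f)$ on $V(t)$ lie in $[\alpha,\beta]$, where $\alpha>0$. Let $\x\in V(t)$. Then
\begin{enumerate}
\item $\frac\alpha2\|\x-\x^\star\|^2\le f(\x)-t^\star\le\nabla f(\x)^\top(\x-\x^\star)-\frac\alpha2\|\x-\x^\star\|^2$.
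\item $2\alpha(f(\x)-t^\star)\le\|\nabla f(\x)\|^2\le2\beta(f(\x)-t^\star)$.
\item If $2f(\x)-t^\star\le t$ and $\nabla f(\y)^\top(\x-\y)=0$, then
\[
\|\nabla f(\y)-\nabla f(\x)\|^2\le2\beta(f(\x)-f(\y)).
\]
\end{enumerate}
The orthogonality condition in (3) holds for $\y=T_j(\x)$.
\end{lemma}
\begin{proof}
Part (1) is Taylor's formula, and (2) is in \cite[Lemmas 2.2 and 2.3]{Fri19}. Part (3) is a local form of a standard inequality \cite[Theorem 2.1.5]{Nes04}. Convexity gives $f(\y)\le f(\x)$. We may assume that $\x\ne\x^\star$, so that $f(\x)<t$. Put
\[
\bv=\frac{\nabla f(\y)-\nabla f(\x)}\beta,\qquad
\psi(s)=f(\x)+s\nabla f(\x)^\top\bv+\frac\beta2s^2\|\bv\|^2 .
\]
By (2),
\[
\psi(1)=f(\x)+\frac{\|\nabla f(\y)\|^2-\|\nabla f(\x)\|^2}{2\beta}\le f(\x)+f(\y)-t^\star\le t .
\]
Hence $\psi<t$ on $[0,1)$. The inequality $f(\x+s\bv)\le\psi(s)$ holds as long as the segment stays in $V(t)$. So the segment cannot reach the level $t$ before $s=1$. Therefore
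$f(\y)+\nabla f(\y)^\top\bv\le f(\x+\bv)\le\psi(1)$,
which says that $f(\x)-f(\y)\ge\frac\beta2\|\bv\|^2$.
\end{proof}

One block of $\g_k$ is always zero. Apply (2) to the restriction of $f$ to the block chosen by the greedy algorithm, and then to $f$. This gives $2\beta(\Delta_k-\Delta_{k+1})\ge\|\g_k\|^2/(d-1)\ge2\alpha\Delta_k/(d-1)$, which is Friedland's proof of \eqref{eq:fri}. The next theorem has the same hypotheses, and a smaller factor for every $\kappa>1$.

\begin{theorem}\label{thm:greedy}
Let $d\ge3$, let $m$ be the largest integer with $\binom{m+1}2\le d$, and let $\kappa=\kappa(t_0)$. The greedy algorithm satisfies
\[
\Delta_k\le5\Big(1-\frac1{(d-m)\kappa+m-1}\Big)^k\Delta_0\quad\text{for all }k\ge0 .
\]
\end{theorem}
\begin{proof}
Put $\beta=\beta(t_0)$, $K=(d-m)\kappa+m-1$ and $K_0=(d-1)\kappa$. Let $\rho=1-1/K$, $\rho_0=1-1/K_0$ and $k_0=\lceil K_0\log2\rceil$. Fix $k\ge k_0$. By \eqref{eq:fri} we have $\Delta_k\le\Delta_0/2$, so Lemma \ref{lem:basic}(3) applies to $\x_k$ with $t=t_0$.

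Let $0=q_0\le q_1\le\cdots\le q_{d-1}$ be the norms of the blocks of $\g_k$, and define $q_i'$ in the same way for $\g_{k+1}$. The step turns a block of norm $q_{d-1}$ into zero. The other blocks have norms $q_0,\ldots,q_{d-2}$ before the step and $q_1',\ldots,q_{d-1}'$ after it, in some order. The triangle and rearrangement inequalities yield
\begin{equation}\label{eq:sort}
2\beta(\Delta_k-\Delta_{k+1})\ge\|\g_{k+1}-\g_k\|^2\ge q_{d-1}^2+\sum_{i=1}^{d-1}(q_i'-q_{i-1})^2 .
\end{equation}
For $i\in[m-1]$ put $u_i=(m-1)+\cdots+(m-i)$. Then $m-1\le u_i\le\binom m2\le d-m$. Define
\[
\Psi_k=\sum_{i=1}^{m-1}\frac{m-i}{u_i}\,q_i^2,\qquad L_k=2\beta\Delta_k+\Psi_k .
\]
By the Cauchy--Schwarz inequality,
\[
\frac{(q_i')^2}{u_i}\le\frac{q_{i-1}^2}{u_{i-1}}+\frac{(q_i'-q_{i-1})^2}{m-i},
\]
where the first term on the right is omitted for $i=1$. Multiply by $m-i$, sum over $i\in[m-1]$, and use \eqref{eq:sort} to obtain
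\[
L_k-L_{k+1}\ge q_{d-1}^2+\sum_{i=1}^{m-1}\frac{q_i^2}{u_i}\ge\frac{\|\g_k\|^2}{d-m}.
\]
On the other hand $\Psi_k\le\sum_{i<m}q_i^2\le\frac{m-1}{d-1}\|\g_k\|^2$, and $\frac{m-1}{d-1}\le\frac12$. Lemma \ref{lem:basic}(2) now gives $L_k\le K\|\g_k\|^2/(d-m)$ and $2\beta\Delta_k\le L_k\le3\beta\Delta_k$. Hence $L_{k+1}\le\rho L_k$, and $\Delta_k\le\frac32\rho^{k-k_0}\Delta_{k_0}$.

Finally, $K_0-K=(m-1)(\kappa-1)\le K-1$, so $\rho_0/\rho\le1+1/K_0$. As $K_0\ge2$, we have $(1+1/K_0)^{k_0}\le3$. Thus \eqref{eq:fri} gives $\Delta_k\le3\rho^k\Delta_0$ for $k\le k_0$, and the theorem follows.
\end{proof}

\section{The convergence of the optimal algorithm}\label{sec:opt}
In this section we assume that
\begin{equation}\label{eq:hyp}
\text{the eigenvalues of $H(f)$ on $V(2t_0-t^\star)$ lie in $[\alpha,\beta]$,}
\end{equation}
where $\alpha>0$, and we put $\kappa=\beta/\alpha$. Then every partial minimization algorithm satisfies
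\begin{equation}\label{eq:coco}
\|\g_{k+1}-\g_k\|^2\le2\beta(\Delta_k-\Delta_{k+1}).
\end{equation}
If the eigenvalue bounds are known only on $V(t_0)$, then $\lceil(d-1)\kappa\log2\rceil$ greedy steps lead to a starting point for which \eqref{eq:hyp} holds. Counting these steps multiplies our bounds by a factor that is bounded independently of $k$ and $\kappa$.

Write $\omega=\omega_d$, and define
\[
\delta_a=\max(d-a-S,0)\quad(a\ge1),\qquad p_a=\delta_1+\cdots+\delta_a\quad(a\ge0).
\]
We will see in Section \ref{sec:lower} that, in the worst case, the gradient of the block of rank $a$ is essentially proportional to $p_a$.

\begin{lemma}\label{lem:const}
\begin{enumerate}
\item $\frac1{r+1}\le\delta_r\le1$, $\delta_a=0$ for $a>r$, and $p_a=S$ for $a\ge r$.
\item $\pi_r=(1-\delta_r)/S$, and $(\pi_0,\ldots,\pi_{d-1})$ is a probability vector.
\item $\sum_{a=0}^{d-1}p_a=S^2+\sum_{a=1}^r\delta_a^2=d\omega$.
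\item $S\le r^2$, $S\le2\omega$, $S-\omega\le r/3$ and $\delta_1^2\le2\omega$.
\end{enumerate}
\end{lemma}
\begin{proof}
Note that $r\le d-1$. The number $d-r-S=\big(d-\binom{r+1}2\big)/(r+1)$ lies in $[\frac1{r+1},1]$, and $p_r=rd-\binom{r+1}2-rS=S$. This proves (1) and (2).

(3) We have $\sum_{a<d}p_a=\sum_{a\le r}(d-a)\delta_a=\sum_{a\le r}(S+\delta_a)\delta_a$, which is the first equality. The numbers $\delta_1,\ldots,\delta_r$ form a progression with difference $-1$ and sum $S$. So the sum of their squares is $S^2/r+r(r^2-1)/12$. Substituting the value of $S$ gives the second equality.

(4) The first inequality holds because $\delta_a\le r$. The second holds because the concave sequence $p_0,\ldots,p_{d-1}$ goes from $0$ to $S$ and has mean $\omega$. The third follows from \eqref{eq:omega} and $d\le\binom{r+2}2$. Since $2S=2r\delta_1-r(r-1)$, the third gives
\[
2\omega-\delta_1^2\ge\frac r3-(r-\delta_1)^2=\frac r3-(1-\delta_r)^2\ge\frac r3-\frac{r^2}{(r+1)^2}\ge0 .\qedhere
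\]
\end{proof}

We attach a quadratic form to each rank. Put $\phi_a=S(S-\omega)$ for $a>r$, and define $\phi_r,\ldots,\phi_0$ by
\begin{equation}\label{eq:phi}
\phi_a=\phi_{a+1}+2p_a-\omega-\delta_{a+1}^2-\pi_a(S^2+\phi_{r+1}).
\end{equation}
For $a\ge0$ put $A_a=\big(\sqrt S+\max(r+1-a,0)\big)^{-1}$. Let $Q_0=0$ and
\begin{align*}
Q_a(g,z)&=\phi_az^2+2\delta_a(g-p_az)z-A_a(g-p_az)^2\qquad(a\ge1),\\
G(g,z)&=2gz-\omega z^2 .
\end{align*}
Note that $Q_a=Q_{r+1}$ for $a>r$. We evaluate a quadratic form on vectors by summing over the coordinates. So inequalities between forms hold also for vector arguments.

\begin{lemma}\label{lem:pot}
Let $0\le a\le d-1$ and $g,g',z\in\R$, where $g=0$ if $a=0$. Then
\begin{gather}
Q_a(g,z)\ge G(g,z)-\pi_ag^2+(1-\pi_a)\big(Q_{a+1}(g',z)-(g'-g)^2\big),\label{eq:bell}\\
Q_a(g,z)\le(5r+2)\,\omega z^2 .\label{eq:Qup}
\end{gather}
\end{lemma}
\begin{proof}
Relation \eqref{eq:phi} holds also for $r<a<d$. Sum it over $0\le a<d$ and use Lemma \ref{lem:const}(3) to deduce that $\phi_0=0$.

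Write $g=p_az+u$ and $g'=p_{a+1}z+u'$. Then
\[
Q_{a+1}(g',z)-(g'-g)^2=(\phi_{a+1}-\delta_{a+1}^2)z^2+2\delta_{a+1}uz-A_{a+1}(u')^2-(u'-u)^2 .
\]
If $\pi_a\ne0$ then $p_a=S$, $\delta_{a+1}=0$ and $\phi_{a+1}=\phi_{r+1}$. Hence the coefficient of $z^2$ on the right side of \eqref{eq:bell} is $\phi_a$. The coefficient of $2uz$ is $1-\pi_aS+\delta_{a+1}$. This equals $\delta_a$ for $a\ge1$, while $u=0$ for $a=0$. So the difference of the two sides of \eqref{eq:bell} is
\begin{equation}\label{eq:slack}
(\pi_a-A_a)u^2+(1-\pi_a)\big((u'-u)^2+A_{a+1}(u')^2\big).
\end{equation}
The minimum of the last bracket over $u'$ is $A_{a+1}u^2/(1+A_{a+1})$. For $a\le r$ this is $A_au^2$, and \eqref{eq:slack} is at least $\pi_a(1-A_a)u^2\ge0$. For $a>r$ we have $A_{a+1}=A_a$ and $\pi_a=A_a^2$, and the minimum of \eqref{eq:slack} is zero. This proves \eqref{eq:bell}.

For $a\ge1$, maximizing over $g$ gives $Q_a\le(\phi_a+\delta_a^2/A_a)z^2$. We use Lemma \ref{lem:const}(4). If $a>r$, the coefficient is $S(S-\omega)\le r\omega$. If $a\le r$, then
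\[
\phi_a=\sum_{i<a}(\omega+\delta_{i+1}^2-2p_i)\le3a\omega,\qquad \delta_a^2/A_a\le2\omega(2r+1-a).
\]
This proves \eqref{eq:Qup}.
\end{proof}

\begin{theorem}\label{thm:main}
Let $d\ge2$, assume \eqref{eq:hyp}, and put $K=\omega_d\kappa+5r+2$. The algorithm of Section \ref{sec:intro} satisfies
\[
\sum_{i=0}^\infty\E\Delta_i\le K\Delta_0,\qquad \E\Delta_k\le3\Big(1-\frac1K\Big)^k\Delta_0\quad\text{for all }k\ge0 .
\]
Moreover, with probability one,
\begin{equation}\label{eq:as}
\limsup_{k\to\infty}\Delta_k^{1/k}\le1-\frac1{\omega_d\kappa(t^\star)+5r+2}.
\end{equation}
\end{theorem}
\begin{proof}
Let $\z_k=\frac\alpha\omega(\x_k-\x^\star)$, with blocks $\z_{k,j}$. Lemma \ref{lem:basic}(1) says that
\begin{equation}\label{eq:G}
\omega\|\z_k\|^2\le\frac{2\alpha}\omega\Delta_k\le G(\g_k,\z_k).
\end{equation}
Let $a(k,j)$ be the rank of the block $j$ at time $k$. The block of rank $0$ has zero gradient. Put
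\[
L_k=2\beta\Delta_k+\sum_{j=1}^dQ_{a(k,j)}(\g_{k,j},\z_{k,j}).
\]
Condition on the first $k$ steps. Fix a block $j$, let $a=a(k,j)$, and consider
\[
Y_j=Q_{a(k+1,j)}(\g_{k+1,j},\z_{k+1,j})-\|\g_{k+1,j}-\g_{k,j}\|^2 .
\]
With probability $\pi_a$ the block $j$ is chosen, and then $Y_j=-\|\g_{k,j}\|^2$. Suppose that another block is chosen. Then $\z_{k+1,j}=\z_{k,j}$. The chosen block has rank at least $r$. So the rank of $j$ becomes $a+1$ if $a\le r$, and remains above $r$ if $a>r$. In both cases $Q_{a(k+1,j)}=Q_{a+1}$, and
\[
Y_j\le\max_{\g'}\big(Q_{a+1}(\g',\z_{k,j})-\|\g'-\g_{k,j}\|^2\big).
\]
By \eqref{eq:bell}, the conditional expectation of $Y_j$ is at most $(Q_a-G)(\g_{k,j},\z_{k,j})$. Sum over $j$, and use \eqref{eq:coco} and \eqref{eq:G} to obtain
\begin{equation}\label{eq:drift}
\E L_{k+1}\le\E L_k-\frac{2\alpha}\omega\E\Delta_k .
\end{equation}

By Lemma \ref{lem:basic}, $|L_k|$ is at most a constant times $\Delta_k$, and $\Delta_k\le\Delta_0$. Hence $\sum\E\Delta_k<\infty$ and $\E L_k\to0$. By \eqref{eq:Qup} and \eqref{eq:G}, $L_k\le\frac{2\alpha}\omega K\Delta_k$. Summing \eqref{eq:drift} we get
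\[
R_k:=\sum_{i\ge k}\E\Delta_i\le K\,\E\Delta_k .
\]
For $k=0$ this is the first claim. It also gives $R_{k+1}\le\rho R_k$ with $\rho=1-1/K$, so $R_k\le K\rho^k\Delta_0$. Let $l=\lceil K\rceil$. Since $\Delta_k$ is nonincreasing, $l\,\E\Delta_k\le R_{k-l+1}$ for $k\ge l-1$. Thus $\E\Delta_k\le\rho^{k-l+1}\Delta_0$, and this is trivially true for $k<l-1$ as well. As $K\ge7$, we have $\rho^{1-l}\le\rho^{-K}\le3$.

Finally, $\Delta_k\to0$ almost surely, and $\kappa(t)\to\kappa(t^\star)$ as $t\downarrow t^\star$. So for each $\kappa'>\kappa(t^\star)$ there is almost surely an $i$ with $\kappa(2t_i-t^\star)\le\kappa'$. Apply the bound just proved conditionally on the first $i$ steps. Markov's inequality and the Borel--Cantelli lemma give \eqref{eq:as} with $\kappa'$ in place of $\kappa(t^\star)$. Now let $\kappa'$ decrease to $\kappa(t^\star)$ along a sequence.
\end{proof}

By \eqref{eq:omega}, the difference $d-1-\omega_d$ is at least $\frac34$ for $r=1$, and at least $\frac43(r-1)$ for $r\ge2$. So $K<(d-1)\kappa$ for all $d$ as soon as $\kappa\ge10$.

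For $d=2,3$ our algorithm is deterministic, as it visits the blocks cyclically. For $d\ge4$ we remove the randomness by the method of conditional expectations. The potential $L_k$ involves the unknown point $\x^\star$. We replace this point by the center of an estimate sequence in the sense of Nesterov \cite[Section 2.2]{Nes04}. Since the center moves, we need a perturbed form of \eqref{eq:bell}.

For a family $P=(P_a)$ of quadratic forms and $\mu,\lambda\in[0,1]$, put $z^+=(1-\lambda)z+\lambda g/\omega$ and
\begin{align*}
D_a(P,\mu,\lambda)={}&(1-\lambda)P_a(g,z)-\mu\Big(G(g,z)+\frac\lambda\omega(g-\omega z)^2\Big)\\
&+\pi_ag^2-(1-\pi_a)\big(P_{a+1}(g',z^+)-(g'-g)^2\big).
\end{align*}
This is a quadratic form in $(g,g',z)$. For $a=0$ we set $g=0$ and view it as a form in $(g',z)$.

\begin{lemma}\label{lem:pert}
Let $d\ge4$. There are $C>0$ and $\mu^\circ\in(0,1)$, depending only on $d$, with the following property. For all sufficiently large $\kappa$, the quantities
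\[
\lambda=\frac1{\omega\kappa+C},\quad \theta=\frac{C\lambda}{1-\mu^\circ},\quad
P_a(g,z)=(1-\theta)Q_a(g,z)+\frac\theta2Q_a(g,0)
\]
satisfy $D_a(P,\lambda\omega\kappa,\lambda)\ge0$ for $0\le a\le d-1$.
\end{lemma}
\begin{proof}
Here $r\ge2$, so $S>1$ and all $\pi_a<1$. Let $P^\circ_a(g,z)=\frac12Q_a(g,0)$. Then $2D_a(P^\circ,0,0)$ is the sum of two nonnegative forms: $\pi_ag^2+(1-\pi_a)(g'-g)^2$, and the form \eqref{eq:slack} with $u=g$, $u'=g'$. Suppose that both vanish. Then $g'=g$, and $g=0$ if $\pi_a>0$. If $\pi_a=0$, then $a\le r$ and \eqref{eq:slack} equals $(A_{a+1}-A_a)g^2$, so again $g=0$. Thus $D_a(P^\circ,0,0)$ is positive definite in the variables other than $z$.

Since $-G=\omega z^2-2gz$, there is a small $\mu^\circ>0$ for which all the forms $D_a(P^\circ,\mu^\circ,0)$ are positive definite. Let $c>0$ be a lower bound for their eigenvalues. By \eqref{eq:bell}, $D_a(Q,1,0)\ge0$. The form $D_a$ is affine in $(P,\mu)$, and
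\[
\mu:=\lambda\omega\kappa=1-C\lambda=(1-\theta)+\theta\mu^\circ .
\]
If $\kappa$ is so large that $\theta\le1$, the eigenvalues of $D_a(P,\mu,0)$ are therefore at least $c\theta\ge cC\lambda$. The norm of $D_a(P,\mu,\lambda)-D_a(P,\mu,0)$ is at most $c'\lambda$, where $c'$ depends only on $d$. Take $C=c'/c$.
\end{proof}

With these $\lambda$ and $P$, the deterministic rule is as follows. Each $N_i$ below is the maximum of a strictly concave quadratic function, so it is given by an explicit formula.

\medskip\noindent\qquad\textbf{Modified algorithm}
\begin{itemize}
\item[] Start from $\x_0$, $\y_0=\x_0-\g_0/\alpha$ and the list $(1,\ldots,d)$.
\item[] for $k:=0,1,2,\ldots$
\item[] \quad $\z_k=\frac\alpha\omega(\x_k-\y_k)$, \quad $\z_k^+=(1-\lambda)\z_k+\lambda\g_k/\omega$
\item[] \quad $N_i=\max_{\g'}\big(P_{a(k,i)+1}(\g',\z_{k,i}^+)-\|\g'-\g_{k,i}\|^2\big)$ for $i\in[d]$
\item[] \quad among the blocks of rank at least $r$, let $j$ maximize $\|\g_{k,j}\|^2+N_j$
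\item[] \quad set $\x_{k+1}=T_j(\x_k)$, and move $j$ to the front of the list
\item[] \quad $\y_{k+1}=(1-\lambda)\y_k+\lambda(\x_k-\g_k/\alpha)$
\item[] end
\end{itemize}

\begin{theorem}\label{thm:det}
Let $d\ge4$ and assume \eqref{eq:hyp}. There are $C,C'$, depending only on $d$, such that for $\kappa\ge C'$ the modified algorithm satisfies
\[
\Delta_k\le C'\Big(1-\frac1{\omega_d\kappa+C}\Big)^k\,\frac{\|\g_0\|^2}{2\alpha}\quad\text{for all }k\ge0 .
\]
\end{theorem}
\begin{proof}
Let $M_k(\x)=t_k+\g_k^\top(\x-\x_k)+\frac\alpha2\|\x-\x_k\|^2$. Put $\Phi_0=M_0$ and $\Phi_{k+1}=(1-\lambda)\Phi_k+\lambda M_k$. Completing the square gives
\[
\Phi_k(\x)=t_k-\Gamma_k+\frac\alpha2\|\x-\y_k\|^2,
\]
where $\Gamma_0=\|\g_0\|^2/(2\alpha)$ and
\[
\Gamma_{k+1}=(1-\lambda)\Gamma_k-(t_k-t_{k+1})+\frac\lambda{2\alpha}\big(\|\g_k\|^2-(1-\lambda)\|\g_k-\omega\z_k\|^2\big).
\]
With $\mu=\lambda\omega\kappa$, inequality \eqref{eq:coco} yields
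\[
2\beta\Gamma_{k+1}\le(1-\lambda)2\beta\Gamma_k-\|\g_{k+1}-\g_k\|^2+\mu\Big(G(\g_k,\z_k)+\frac\lambda\omega\|\g_k-\omega\z_k\|^2\Big).
\]
Let $j$ be the chosen block. For $i\ne j$ we have $\z_{k+1,i}=\z_{k,i}^+$, and $P_{a(k+1,i)}=P_{a(k,i)+1}$ as in the previous proof. Hence
\begin{align*}
\sum_iP_{a(k+1,i)}(\g_{k+1,i},\z_{k+1,i})&-\|\g_{k+1}-\g_k\|^2
\le\sum_iN_i-\big(N_j+\|\g_{k,j}\|^2\big)\\
&\le\sum_i\big((1-\pi_{a(k,i)})N_i-\pi_{a(k,i)}\|\g_{k,i}\|^2\big),
\end{align*}
because a maximum is at least an average. Add the last two displays and use Lemma \ref{lem:pert}. It follows that $L_k=2\beta\Gamma_k+\sum_iP_{a(k,i)}(\g_{k,i},\z_{k,i})$ satisfies $L_{k+1}\le(1-\lambda)L_k$.

By Lemma \ref{lem:basic}(1), $M_k(\x^\star)\le t^\star$ for all $k$. So $\Phi_k(\x^\star)\le t^\star$, that is,
\[
\Gamma_k\ge\Delta_k+\frac\alpha2\|\y_k-\x^\star\|^2\ge\frac\alpha4\|\x_k-\y_k\|^2 .
\]
Thus $\|\g_k\|^2\le2\beta\Gamma_k$ and $\|\z_k\|^2\le4\beta\Gamma_k/(\omega^2\kappa)$. The coefficient of $g^2$ in $P_a$ lies in $[-S^{-1/2},0]$, and the other coefficients are bounded in terms of $d$. For large $\kappa$ we conclude that $(1-S^{-1/2})\beta\Gamma_k\le L_k\le3\beta\Gamma_k$. As $S>1$ and $\Delta_k\le\Gamma_k$, the theorem follows.
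\end{proof}

\section{The lower bound}\label{sec:lower}
We prescribe the value and the gradient of $f$ at all the points that an algorithm can reach. The function itself comes from the interpolation theorem of Taylor, Hendrickx and Glineur \cite[Theorem 4]{THG17}, which we recall. Let $0<\alpha<1$, and let $(\x_w,\g_w,f_w)$ be a finite family of triples. Suppose that for all $w,w'$
\begin{multline}\label{eq:interp}
f_{w'}-f_w-\g_w^\top(\x_{w'}-\x_w)\\
\ge\frac\alpha2\|\x_{w'}-\x_w\|^2+\frac{\|\g_{w'}-\g_w-\alpha(\x_{w'}-\x_w)\|^2}{2(1-\alpha)} .
\end{multline}
Then there is a function $f$ with $1$-Lipschitz gradient such that $f-\frac\alpha2\|\cdot\|^2$ is convex, $f(\x_w)=f_w$ and $\nabla f(\x_w)=\g_w$.

The first coordinate of each block will carry the gradient profile $(p_a)$. The other coordinates record when the block was last changed. They are large in $\x_w$ and small in $\g_w$. In this way they create room in most of the inequalities \eqref{eq:interp}, at a negligible cost in the decrease of $f$.

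A \emph{word} is a nonempty finite sequence in $[d]$ whose consecutive letters differ. For a word $\xi$ let $|\xi|$ be its length, and let $\xi^-$ be $\xi$ without its last letter. Let $\xi^{(j)}$ be the longest prefix of $\xi$ that ends with $j$, or $\emptyset$ if there is none. A \emph{scheme} consists of the following data:
\begin{itemize}
\item a set $W$ of words, which contains the words of length one and is closed under taking nonempty prefixes;
\item a unit vector $\bv\in\R^d$ with positive coordinates, and a number $\sigma>0$;
\item nonnegative vectors $\q_\xi\in\R^d$, $\xi\in W$, taking finitely many values, such that $\bv^\top\q_\xi=1$, the coordinate of $\q_\xi$ at the last letter of $\xi$ is zero, and $\|\q_\xi-\q_{\xi^-}\|^2\le\sigma$ for $|\xi|\ge3$.
\end{itemize}

Fix a scheme and an integer $M\ge3$, and put $L=M+d-1$. A \emph{label} is a pair $(i,\xi)$, where $i\ge0$ is an integer and $\xi$ is a word or $\emptyset$. A \emph{state} of epoch $i$ is a $d$-tuple $w$ of labels of one of the two kinds below. It has a depth $k(w)$, a nonempty set $R(w)\subset[d]$ of active blocks, and a vector $\q_w$.
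\begin{itemize}
\item The \emph{free} state $[i,\xi]$, where $\xi\in W$ and $|\xi|\le M$, has the $j$-th label $(i,\xi^{(j)})$. Its depth is $iL+|\xi|$. All blocks except the last letter of $\xi$ are active, and $\q_w=\q_\xi$.
\item A \emph{closing} state is obtained from a free state $[i,\xi]$ with $|\xi|=M$ by changing the labels in a nonempty proper subset $J\subset[d]$ to $(i+1,\emptyset)$. The set $J$ may not consist of the last letter of $\xi$ alone. The depth is $iL+M+|J|$, and $R(w)=[d]\setminus J$. We put $\q_w=\be_j/v_j$, where $j=\min R(w)$ and $\be_j$ is the standard basis vector.
\end{itemize}
The tuple determines $i,\xi$ in the first case and $i,J$ in the second, so these notions are well defined. Always $\bv^\top\q_w=1$, and $\q_w$ is supported in $R(w)$. If a label $(i,\xi)$ occurs in $w$, then $|k(w)-iL|\le L$. The closing states force an algorithm to use every block before it can enter the next epoch.

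For $j\in R(w)$ we define the \emph{successor} $wj$. If $w=[i,\xi]$ with $|\xi|<M$, it is $[i,\xi j]$, and it is defined only when $\xi j\in W$. If $w$ is closing and $R(w)=\{j\}$, it is $[i+1,(j)]$. In the remaining cases it is the closing state obtained by changing the $j$-th label to $(i+1,\emptyset)$. In all cases only the $j$-th label changes, $j\notin R(wj)$, and the depth increases by one.

\begin{lemma}\label{lem:states}
Let $w\ne w'$ be states whose labels agree on $R(w)$. Then $0<k(w)-k(w')\le2L$. If $w=[i,\xi]$ and $|\xi|\ge2$, then $w'=[i,\xi^-]$.
\end{lemma}
\begin{proof}
The states share a label, so their depths differ by at most $2L$. Let $i$ be the epoch of $w$. Then $w'$ has epoch $i$, or it is a closing state of epoch $i-1$.

Suppose that $w$ is closing. We need only consider a closing state $w'$ of epoch $i$. Its set $J'$ is contained in $J$, and $J'\ne J$ since $w'\ne w$. So $k(w')<k(w)$.

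Suppose that $w=[i,\xi]$, and let $j$ be the last letter of $\xi$. If $w'$ has epoch $i-1$, then its depth is smaller. In this case $\xi^{(l)}=\emptyset$ for all $l\ne j$, so $|\xi|=1$. Otherwise $w'$ has epoch $i$ and comes from a word $\zeta$ with $\zeta^{(l)}=\xi^{(l)}$ for all $l\ne j$. The longest of these prefixes is $\xi^-$. Hence $\zeta=\xi^-$ or $\zeta=\xi$. If $w'$ were closing, we would have $\zeta=\xi$ and $J'=\{j\}$, which is excluded. So $w'=[i,\xi^-]$.
\end{proof}

We now define the triples. Let $\eta\in(0,1]$, $\nu,B\ge1$ and $\alpha=1/\kappa$. Let $\bar\sigma$ be the maximum of $\|\q-\q'\|^2$ over the vectors $\q_\xi$ and $\be_j/v_j$. It does not depend on $M$. For $k\ge1$ put
\[
\sigma_k=\begin{cases}\sigma+3d\eta^2&\text{if } k\equiv3,\ldots,M \pmod L,\\ \bar\sigma+3d\eta^2&\text{otherwise.}\end{cases}
\]
Define $\ell_k>0$ by $\ell_0=1$ and $\ell_{k-1}^2=(1+\alpha\sigma_k)\ell_k^2$. Fix $N$, keep only the states of depth at most $N+2$, and let $\Lambda$ be the finite set of their labels. Each block is a copy of $\R\times\R^\Lambda$. If $w$ has depth $k$ and $j$-th label $(i,\xi)$, put
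\begin{gather*}
\x_{w,j}=\ell_{iL}\,(\kappa v_j,\;B\be_{(i,\xi)}),\qquad
\g_{w,j}=\begin{cases}\ell_k\,(q_{w,j},\;\eta\be_{(i,\xi)})&\text{if } j\in R(w),\\ \0&\text{otherwise,}\end{cases}\\
f_w=\Big(\frac\kappa2+\nu\Big)\ell_k^2 .
\end{gather*}
Note that $\x_{w,j}$ depends only on $j$ and on the $j$-th label. Add one more index $\star$, with the triple $(\0,\0,0)$.

\begin{lemma}\label{lem:interp}
Given the scheme, $M$ and $\eta$, there are $\nu,B,\kappa_0$ such that these triples satisfy \eqref{eq:interp} for all $\kappa\ge\kappa_0$ and all $N$.
\end{lemma}
\begin{proof}
Assume that $\kappa\ge2B^2$. The constants in $O(\cdot)$ below depend only on $d$, $M$ and the scheme. Write $\ell=\ell_{k(w)}$ and $\ell'=\ell_{k(w')}$, with the value $0$ for the index $\star$. For a label $(i,\xi)$ of $w$ we have $\ell_{iL}=(1+O(\alpha))\ell$. In particular $\ell_{iL}\ge\ell/2$ for large $\kappa$. Collect the first coordinates of the blocks in one vector of $\R^d$, and the remaining coordinates in another. Then
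\begin{equation}\label{eq:split}
\x_w=(\kappa\ell\bv+O(\ell),\,X_w),\qquad \g_w=(\ell\q_w,\,Y_w),
\end{equation}
where $\|X_w\|=O(B\ell)$, $\|Y_w\|^2\le d\eta^2\ell^2$, and $Y_w$ is nonnegative. For $w=\star$ we may take $\q_w=\bv$.

\emph{Case 1: one of $w,w'$ is $\star$, or their labels differ somewhere on $R(w)$.}
Put $\bu_w=\g_w-\alpha\x_w$ and $h_w=f_w-\frac\alpha2\|\x_w\|^2$. The difference of the two sides of \eqref{eq:interp} is
\begin{equation}\label{eq:diff}
h_{w'}-h_w+\bu_w^\top(\x_w-\x_{w'})-\frac{\|\bu_{w'}-\bu_w\|^2}{2(1-\alpha)} .
\end{equation}
By \eqref{eq:split} and $\alpha B^2\le1$,
\[
h_w=\nu\ell^2+O(\ell^2),\qquad \bu_w=\big(\ell(\q_w-\bv)+O(\alpha\ell),\;Y_w-\alpha X_w\big)=O(\ell).
\]
Since $\q_w-\bv$ is orthogonal to $\bv$, we get $\bu_w^\top\x_{w'}=Y_w^\top X_{w'}+O(\ell\ell')$, and likewise $\bu_w^\top\x_w=Y_w^\top X_w+O(\ell^2)$. An active block of $w$ contributes zero to $Y_w^\top(X_w-X_{w'})$ if $w'$ has the same label there. Otherwise it contributes at least $\eta B\ell^2/2$. So \eqref{eq:diff} is at least
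\[
\nu(\ell')^2-\nu\ell^2+\frac{\eta B}2\ell^2-C_0\big(\ell^2+(\ell')^2\big),
\]
where $C_0\ge1$ depends only on $d$, $M$ and the scheme. This is zero for $\nu=C_0$ and $B=4C_0/\eta$. We fix these values.

\emph{Case 2: $w\ne w'$ are states whose labels agree on $R(w)$.}
Then $\g_w^\top(\x_{w'}-\x_w)=0$. Let $k=k(w)$. By Lemma \ref{lem:states}, the left side of \eqref{eq:interp} is at least
\[
\frac\kappa2(\ell_{k-1}^2-\ell_k^2)=\frac{\sigma_k}2\ell^2 .
\]
The same lemma gives $\ell'=(1+O(\alpha))\ell$, so $\|\x_{w'}-\x_w\|=O(B\ell)$. By \eqref{eq:split}, the right side of \eqref{eq:interp} is at most
\[
\frac{\ell^2}2\big(\|\q_w-\q_{w'}\|^2+2d\eta^2+O(\alpha B^2)\big).
\]
If $k\equiv3,\ldots,M\pmod L$, then $w=[i,\xi]$ with $|\xi|\ge3$ and $w'=[i,\xi^-]$, so $\|\q_w-\q_{w'}\|^2\le\sigma$. Otherwise $\|\q_w-\q_{w'}\|^2\le\bar\sigma$. Hence \eqref{eq:interp} holds once $\kappa$ is so large that the term $O(\alpha B^2)$ is below $d\eta^2$.
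\end{proof}

\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item Let $d\ge2$ and $0<c<\omega_d$. There is $\kappa_0$ with the following property. For every $\kappa\ge\kappa_0$ and every $N$, there are a function $f\in\mathrm C^\infty(\R^n)$ on a space split into $d$ blocks, with all eigenvalues of $H(f)$ in $[1/\kappa,1]$, and a point $\x_0\ne\x^\star$, such that every sequence of partial minimizations satisfies
\begin{equation}\label{eq:lower}
\Delta_k\ge e^{-k/(c\kappa)}\Delta_0\quad\text{for }0\le k\le N .
\end{equation}
\item If $d\ge3$ and only the greedy algorithm is considered, then the same statement holds with some $c>\omega_d$.
\end{enumerate}
\end{theorem}
\begin{proof}
Suppose first that we have a scheme with $\sigma<1/c$. Choose $\eta$ and $M$ so that
\[
\sigma+3d\eta^2+(d+1)\bar\sigma/L<1/c .
\]
The sequence $\sigma_3,\sigma_4,\ldots$ has period $L$, and $\bar\sigma$ occurs only in the last $d+1$ terms of each period. So $\sigma_3+\cdots+\sigma_{k+2}<k/c$ for all $k\ge1$. Let $f$ interpolate the triples of Lemma \ref{lem:interp}. Its minimum is $f(\0)=0$. Start at the point of the state $[0,(2,1)]$, which has depth $2$. The word $(2,1)$ belongs to both schemes used below.

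If $j\notin R(w)$, then $\g_{w,j}=\0$ and $T_j(\x_w)=\x_w$. If $j\in R(w)$ and $wj$ is defined, then $T_j(\x_w)=\x_{wj}$, because only the block $j$ changes and $\g_{wj,j}=\0$. Thus, provided that the required successors are defined, after $k\le N$ steps we are at a state of depth at most $k+2$. For $1\le k\le N$ this gives
\begin{equation}\label{eq:strict}
\frac{\Delta_k}{\Delta_0}\ge\prod_{i=3}^{k+2}(1+\alpha\sigma_i)^{-1}>e^{-k/(c\kappa)} .
\end{equation}

To make $f$ smooth, convolve it with a smooth probability density supported in the ball of radius $\tau$ about $\0$, and apply the new $T_1$ to the starting point. The new function has its Hessian eigenvalues in $[\alpha,1]$. It tends to $f$ locally uniformly as $\tau\to0$, and its gradient is everywhere within $\tau$ of $\nabla f$. By strong convexity, its minimum value and its iterates along any fixed sequence of blocks tend to those of $f$. There are finitely many sequences of length at most $N$, so the strict inequalities \eqref{eq:strict} give \eqref{eq:lower} for small $\tau$. It remains to choose the schemes.

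(1) Let $W$ be the set of all words, so that all successors are defined. Given $\xi$, start with the list $(1,\ldots,d)$ and move the letters of $\xi$ to the front one after another. Let $\tilde\q_\xi$ have the coordinate $p_a$ at the block of rank $a$. Moving the block of rank $a$ to the front changes this vector by a vector of squared norm
\[
p_a^2+\delta_1^2+\cdots+\delta_a^2\le S^2+\sum_{i=1}^r\delta_i^2=d\omega .
\]
The coordinates of $\tilde\q_\xi$ also sum to $d\omega$, by Lemma \ref{lem:const}(3). Hence $\bv=(1,\ldots,1)^\top/\sqrt d$ and $\q_\xi=\tilde\q_\xi/(\omega\sqrt d)$ form a scheme with $\sigma=1/\omega<1/c$.

(2) For $d\ge3$ we have $r\le d-2$, so $p_{d-2}=p_{d-1}=S$. Let $p_0',\ldots,p'_{d-2}$ be the numbers $p_0,\ldots,p_{d-2}$, with the last one increased by $\varepsilon>0$. Let $\bar p$ be their mean, and put
\[
\tilde\bv=(\bar p,\ldots,\bar p,S)^\top,\qquad \bv=\tilde\bv/\|\tilde\bv\| .
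\]
Let $W$ consist of the words in which the letter $d$ occurs at most in the first position. For $\xi\ne(d)$, rank the blocks $1,\ldots,d-1$ as in (1), ignoring the letter $d$. Let $\tilde\q_\xi$ have the coordinate $p_a'$ at the block of rank $a$, and $S$ at the block $d$. Put $\q_\xi=\tilde\q_\xi/\|\tilde\bv\|$ and $\q_{(d)}=\be_1/v_1$. Then $\bv^\top\q_\xi=1$ for all $\xi\in W$.

For $\varepsilon=0$ we have $\|\tilde\q_\xi-\tilde\q_{\xi^-}\|^2\le d\omega$ when $|\xi|\ge3$, as before. Moreover $\tilde\bv$ is then a nonconstant vector with coordinate sum $d\omega$, so $\|\tilde\bv\|^2>d\omega^2$. For small $\varepsilon>0$ we therefore obtain a scheme with $\sigma<1/\omega$. Choose $c\in(\omega,1/\sigma)$.

In every free state the last coordinate of $\q_\xi$ is strictly smaller than its largest coordinate. So the greedy algorithm never chooses the block $d$ in a free state, and all the successors it requires are defined. As this comparison is strict, it persists after the smoothing.
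\end{proof}

The number $\kappa_0$ does not depend on $N$. So for $c<\omega_d$ and large $\kappa$, no deterministic or random rule satisfies $\E\Delta_k\le C(1-\frac1{c\kappa})^k\Delta_0$ for all $f$, $\x_0$ and $k$, even if $C$ depends on $d$ and $\kappa$. Together with Theorems \ref{thm:main} and \ref{thm:det}, this shows that $\omega_d$ is the optimal constant for both kinds of rules.

\section{The scaling algorithm for tensors}\label{sec:tensor}
Let $\cB=[b_{i_1,\ldots,i_d}]$ be a nonnegative tensor, and let $\s_1,\ldots,\s_d$ be positive probability vectors of length at least two. Assume that some scaling $\cA=[b_{i_1,\ldots,i_d}e^{x_{1,i_1}+\cdots+x_{d,i_d}}]$ has the slice sums $\s_1,\ldots,\s_d$. Consider the function
\[
\tilde f(\x)=\sum_{i_1,\ldots,i_d}b_{i_1,\ldots,i_d}e^{x_{1,i_1}+\cdots+x_{d,i_d}}
\]
on the space $\U$ of all $\x$ such that $\sum_is_{j,i}x_{j,i}=0$ for each $j\in[d]$. Let $\V_0\subset\U$ be the subspace on which all exponents with $b_{i_1,\ldots,i_d}>0$ vanish. Let $\Pi$ be the orthogonal projection of $\U$ onto the orthogonal complement of $\V_0$.

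We use the following facts from \cite{Fri11} and \cite[Sections 3 and 4]{Fri19}. We have $\tilde f=f\circ\Pi$, where $f$ has a positive definite Hessian and attains its minimum. At a minimum point the scaled tensor is $t^\star\cA$. The map $T_j$ rescales the slices of the mode $j$ so that their sums become proportional to $\s_j$; for $d=2$ this is Sinkhorn's step \cite{Sin64}. If $\cB$ is positive, then $\V_0=\{\0\}$.

\begin{corollary}
\begin{enumerate}
\item For $d\ge3$, the greedy algorithm applied to $\tilde f$ satisfies the bound of Theorem \ref{thm:greedy}, where $\kappa(t_0)$ refers to $f$.
\item Assume that $\V_0=\{\0\}$, and let $(I_1,\ldots,I_d)$ be a random index with distribution $\cA$. Let $\kappa^\star$ be the ratio of the maximum to the minimum of
\[
\Var\Big(\sum_jx_{j,I_j}\Big)\Big/\sum_j\Var(x_{j,I_j}),\qquad \x\in\U\setminus\{\0\}.
\]
Then the algorithm of Section \ref{sec:intro} satisfies, with probability one,
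\[
\limsup_{k\to\infty}\Delta_k^{1/k}\le1-\frac1{\omega_d\kappa^\star+5r+2}.
\]
\end{enumerate}
\end{corollary}
\begin{proof}
(1) The gradient $\nabla\tilde f(\x)=\nabla f(\Pi\x)$ is orthogonal to $\V_0$. So parts (2) and (3) of Lemma \ref{lem:basic} pass from $f$ to $\tilde f$. Since $\cB$ has no zero slice, the restriction of $\tilde f$ to one block has a positive definite Hessian, whose eigenvalues are at most $\beta(t_0)$ where $\tilde f\le t_0$. Hence \eqref{eq:fri} holds for $\tilde f$ too. The proof of Theorem \ref{thm:greedy} uses nothing else.

(2) The algorithm does not depend on the inner products in the blocks. So we may apply Theorem \ref{thm:main} with the norm $\|\x\|^2=\sum_{j,i}s_{j,i}x_{j,i}^2=\sum_j\Var(x_{j,I_j})$. The Hessian at the minimum point is the form $t^\star\Var(\sum_jx_{j,I_j})$. Thus $\kappa(t^\star)=\kappa^\star$, and \eqref{eq:as} applies.
\end{proof}

\begin{thebibliography}{99}

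\bibitem{AKZ22} H. Abbaszadehpeivasti, E. de Klerk and M. Zamani, Convergence rate analysis of randomized and cyclic coordinate descent for convex optimization through semidefinite programming, arXiv:2212.12384.

\bibitem{BT13} A. Beck and L. Tetruashvili, On the convergence of block coordinate descent type methods, \emph{SIAM J. Optim.} 23 (2013), 2037--2060.

\bibitem{Bot19} J.W. Both, On the rate of convergence of alternating minimization for non-smooth non-strongly convex optimization in Banach spaces, arXiv:1911.00404.

\bibitem{DT14} Y. Drori and M. Teboulle, Performance of first-order methods for smooth convex minimization: a novel approach, \emph{Math. Program.} 145 (2014), 451--482.

\bibitem{Fri11} S. Friedland, Positive diagonal scaling of a nonnegative tensor to one with prescribed slice sums, \emph{Linear Algebra Appl.} 434 (2011), 1615--1619.

\bibitem{Fri19} S. Friedland, Partial minimization of strict convex functions and tensor scaling, arXiv:1905.11384.

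\bibitem{KGHN25} Y. Kamri, F. Glineur, J.M. Hendrickx and I. Necoara, On the worst-case analysis of cyclic block coordinate descent type algorithms, arXiv:2507.16675.

\bibitem{KGT17} E. de Klerk, F. Glineur and A.B. Taylor, On the worst-case complexity of the gradient method with exact line search for smooth strongly convex functions, \emph{Optim. Lett.} 11 (2017), 1185--1199.

\bibitem{Nes04} Yu. Nesterov, \emph{Introductory Lectures on Convex Optimization}, Kluwer, 2004.

\bibitem{Nes12} Yu. Nesterov, Efficiency of coordinate descent methods on huge-scale optimization problems, \emph{SIAM J. Optim.} 22 (2012), 341--362.

\bibitem{NLS17} J. Nutini, I. Laradji and M. Schmidt, Let's make block coordinate descent converge faster: faster greedy rules, message-passing, active-set complexity, and superlinear convergence, arXiv:1712.08859.

\bibitem{NSLFK15} J. Nutini, M. Schmidt, I.H. Laradji, M. Friedlander and H. Koepke, Coordinate descent converges faster with the Gauss--Southwell rule than random selection, arXiv:1506.00552.

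\bibitem{Sin64} R. Sinkhorn, A relationship between arbitrary positive matrices and doubly stochastic matrices, \emph{Ann. Math. Statist.} 35 (1964), 876--879.

\bibitem{TB19} A. Taylor and F. Bach, Stochastic first-order methods: non-asymptotic and computer-aided analyses via potential functions, arXiv:1902.00947.

\bibitem{THG17} A.B. Taylor, J.M. Hendrickx and F. Glineur, Smooth strongly convex interpolation and exact worst-case performance of first-order methods, \emph{Math. Program.} 161 (2017), 307--345.

\bibitem{TDGG19} N. Tupitsa, P. Dvurechensky, A. Gasnikov and S. Guminov, Alternating minimization methods for strongly convex optimization, arXiv:1911.08987.

\end{thebibliography}
\end{document}
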